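\documentclass[11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\lL}{\lambda_{\mathrm L}}
\newcommand{\lR}{\lambda_{\mathrm R}}
\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bR}{\hat\beta_{\mathrm R}}
\newcommand{\bS}{\hat\beta_{\mathrm S}}
\newcommand{\RL}{R_{\mathrm L}}
\newcommand{\ures}{u_{\mathrm{res}}}
\newcommand{\uexp}{u_{\mathrm{exp}}}
\newcommand{\Zr}{Z_{\mathrm{rms}}}
\DeclareMathOperator{\dv}{div}
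\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Prediction Suboptimality of the Lasso Across Tuning Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing eventwise bounds show that refitting improves the Lasso when the penalty exceeds the noise correlations of the selected variables. We remove this condition. Under Gaussian noise of known variance and an upper sparse eigenvalue bound, we construct a refinement for every penalty \(\lambda\sigma/\sqrt n\) with \(\lambda\) bounded away from zero. Up to a remainder that does not grow with the selected set \(E\), it lowers the prediction loss by a constant multiple of \(\sigma^2|E|/(n\lambda^2)\), and this order cannot be improved in general. The bound holds for every coefficient vector, with high probability and in expectation, and it allows data driven tuning. For designs of large rank and bounded Gram norm, we obtain an estimator that removes a fixed fraction of the loss of the best Lasso in this range, chosen in hindsight, whenever that loss is at least a fixed fraction of the least squares risk. We also sharpen the known bound for the centered ridge refinement.
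\end{abstract}

\section{Introduction}

The Lasso \citep{tibshirani1996} uses one penalty both to select variables and to shrink their coefficients. Refitting methods try to undo part of the shrinkage after selection \citep{meinshausen2007,belloni2013,chzhen2019}. Their analysis usually gives separate upper bounds for the two estimators, and such bounds do not say which estimator predicts better. A direct comparison requires a lower bound on the gap
\[
\Delta(\bL,\tilde\beta):=\frac1n\Bigl\{\|X(\bL-\beta_0)\|_2^2-\|X(\tilde\beta-\beta_0)\|_2^2\Bigr\}
\]
between the Lasso \(\bL\) and a competitor \(\tilde\beta\).

The closest earlier result concerns the centered ridge refinement \(\bR\) of \citet{liu2026a}. Let \(\lL\) and \(\lR\) be the two penalties, \(E\) the equicorrelation set, and \(M_E\) the norm of the selected Gram matrix. The eventwise theorem of \citet[Theorem~3]{liu2026b} states that
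\begin{equation}\label{eq:liu}
\Delta(\bL,\bR)\geq\lL^2|E|\frac{M_E+2\lR}{(M_E+\lR)^2}-\frac{2\lL|E|}{\lR}Z(E),
\qquad Z(E):=\|X_E^\top\varepsilon/n\|_\infty .
\end{equation}
The right side can be positive only if \(\lL>Z(E)\). The comparison with the Boosted Lasso in \citet{chzhen2019} is likewise made on an event where the penalty dominates the noise. \citet{liu2026c} treats general quadratic corrections in expectation, by localizing the signed model around a reference support. A Lasso tuned for prediction, however, often selects variables whose noise correlations exceed the penalty. These results therefore leave open whether the gain reflects a defect of the Lasso or only a conservative choice of \(\lL\). Centered ridge cannot decide the question. For an orthogonal design, it is strictly worse than the Lasso at any positive penalty that minimizes the Lasso loss and selects a variable (Proposition~\ref{prop:orth}).

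We show that the gain persists below the noise level. Write \(\lL=\lambda\sigma/\sqrt n\), let \(\RL\) be the Lasso loss, and let \(R_0\) be the risk of least squares. For \(\lambda\) above an arbitrary positive constant, Theorem~\ref{thm:main} gives a refinement whose gain is, up to a remainder, at least a constant multiple of
\[
|E|\,(\lL-\bar Z_{|E|})_+^2+\frac{\sigma^2|E|}{n\lambda^2}+\frac{\RL^2}{\RL+R_0},
\]
where \(\bar Z_k\) is the average of the \(k\) largest absolute noise correlations. The first term is of the type found in \eqref{eq:liu}. The other two require no comparison between the penalty and the noise. The remainder is \(\lL^2\) times a factor of order \((\log\log p)^2\). The only condition on the normalized design is an upper sparse eigenvalue bound. We need no sparsity, signal strength, restricted eigenvalue or support containment assumption. The bound extends to data driven penalties and leads to a comparison with the best tuned Lasso.

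The proof examines how many variables would be selected if the response were moved by a distance \(t\) along each of their columns. If none of our corrections is useful, Stein's identity forces this count to grow like \(e^{\lambda t}\) for \(t<0\), and strictly more slowly for \(t>0\). The smoothness of the Gaussian density rules out such a change. An extrapolation inequality makes this quantitative for a single realization of the noise.

Other forms of suboptimality are known. Admissible estimators of a Gaussian mean are generalized Bayes, and hence analytic \citep{brown1971}, so the piecewise linear Lasso fit is inadmissible. This classical observation motivates our argument, but it does not give the size of the gain. \citet{zhang2017} and \citet{pathak2024} construct designs on which even the best tuned Lasso has a suboptimal rate, and \citet{bellec2018} bounds the Lasso loss from below. \citet{celentano2022} establish gaps between convex penalties and Bayes procedures, asymptotically, for independent Gaussian designs and a known distribution of the coefficients. Our comparison is in finite samples, for a fixed design and each fixed coefficient vector.

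Two complementary results conclude the analysis. One strengthens \eqref{eq:liu} for the same estimator and arbitrary noise. The other shows that the order of the second term is optimal and that a lower limit on \(\lambda\) is necessary.

\section{Preliminaries and Background}

\subsection{Notation and Model Assumptions}

We observe \(y=X\beta_0+\varepsilon\), where \(X\in\mathbb R^{n\times p}\) is fixed and \(\beta_0\in\mathbb R^p\) is arbitrary.

\begin{assumption}[Normalization and noise]
The columns satisfy \(\|X_j\|_2^2=n\). Unless stated otherwise, \(\varepsilon\sim N(0,\sigma^2I_n)\) with known \(\sigma>0\).
\end{assumption}

General position is not assumed. For matrices, \(\|\cdot\|_2\) and \(\|\cdot\|_F\) are the spectral and Frobenius norms. We write \(P\) for the projection onto \(\col(X)\) and \(d\) for its rank. For \(A\subseteq[p]\), the symbols \(P_A\) and \(d_A\) have the same meaning for the submatrix \(X_A\). Put
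\[
\Sigma_{n,A}:=X_A^\top X_A/n,\qquad \Sigma_n:=\Sigma_{n,[p]},\qquad
\overline M(k):=\max_{|A|\leq k}\|\Sigma_{n,A}\|_2 .
\]
Let \(\bar Z_k\) be the average of the \(k\) largest numbers among \(|X_j^\top\varepsilon|/n\), \(j\in[p]\). We set \(\overline M(0)=\bar Z_0=0\) and \(0/0=0\). The standard normal density and distribution function are \(\varphi\) and \(\Phi\).

An integer \(M\geq1\) and a number \(\lambda_0\in(0,1]\) are fixed throughout. The letters \(c\) and \(C\) denote positive constants that depend only on \((M,\lambda_0)\) and may change between occurrences.

\subsection{Lasso and Ridge: Definitions and Basic Properties}

\begin{definition}[Lasso and centered ridge]
For \(\lL>0\), let \(\bL\) minimize \(\|y-X\beta\|_2^2/(2n)+\lL\|\beta\|_1\). Its fit \(\hat\mu:=X\bL\) and residual \(r:=y-\hat\mu\) are unique. Define
\[
\lambda:=\frac{\sqrt n\,\lL}{\sigma},\qquad
E:=\{j:|X_j^\top r|/n=\lL\},\qquad
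s:=\operatorname{sign}(X_E^\top r),\qquad
M_E:=\|\Sigma_{n,E}\|_2 .
\]
For \(\lR>0\), the centered ridge refinement is \(\bR=\bL+\hat\delta\), where \(\hat\delta_E=\lL(\Sigma_{n,E}+\lR I)^{-1}s\) and \(\hat\delta\) vanishes outside \(E\) \citep{liu2026a}.
\end{definition}

\begin{definition}[Losses]
Let \(\mu:=X\beta_0\) and \(R(\beta):=\|X\beta-\mu\|_2^2/n\). Put \(\RL:=R(\bL)\) and \(R_0:=\sigma^2d/n\). For an estimator \(\tilde\beta\), the gap is \(\Delta(\bL,\tilde\beta)=\RL-R(\tilde\beta)\), and \(\mathrm{DMSE}\) is its expectation.
\end{definition}

In the rest of this section and in all proofs under Gaussian noise, we take \(\sigma=1\). For general \(\sigma\), apply the construction to \((y/\sigma,\lL/\sigma)\) and multiply the result by \(\sigma\). List the unit vectors \(\pm X_j/\sqrt n\) as \(z_1,\dots,z_{2p}\), and define the slacks and noise coordinates
\[
D_j=D_j(y):=\lambda-z_j^\top r(y),\qquad e_j:=z_j^\top\varepsilon,\qquad j\in[2p].
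\]
The derivative in \(y\) along \(z_j\) is denoted by \(\partial_j\).

\begin{proposition}[Geometry of the residual]\label{prop:geometry}
The residual \(r(y)\) is the Euclidean projection of \(y\) onto \(\{v:z_j^\top v\leq\lambda\text{ for all }j\}\), and \(\nabla r=I-P_E\) for almost every \(y\); see \citet[Section~3]{tibshirani2012}.
\end{proposition}

Standard properties of convex projections now show that \(r\), \(\hat\mu\) and \(D_j\) are \(1\)-Lipschitz, and that \(t\mapsto D_j(y+tz_j)\) is nonincreasing. The slacks are nonnegative, and exactly \(|E|\) of them vanish. Almost everywhere,
\begin{equation}\label{eq:slope}
\partial_jD_j=-(1-q_j),\qquad q_j:=\|P_Ez_j\|_2^2 .
\end{equation}

\subsection{The Stein Refinement and Related Definitions}

For a Lipschitz map \(u:\mathbb R^n\to\mathbb R^n\), define its score and its Stein error by
\[
S(u):=\langle r,u\rangle-\dv u,\qquad \xi(u):=\langle\varepsilon,u\rangle-\dv u ,
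\]
both evaluated at \(y\). Since \(r-\varepsilon=\mu-\hat\mu\),
\begin{equation}\label{eq:score}
\langle\mu-\hat\mu,u\rangle=S(u)-\xi(u).
\end{equation}
The score is observable, and \(\mathbb E\,\xi(u)=0\) by the identity of \citet{stein1981}. We use scores to choose a direction and a step length. Choosing linear coefficients in this way is an established idea; see, for example, \citet{blu2007}.

The directions depend on the constants
\[
\kappa:=\lambda_0^2/50,\qquad \ell:=\log(4000M),\qquad \eta:=\kappa3^{-K}e^{-\ell},
\]
where \(K\) is the least odd integer with \(K\geq2\ell^2(1+\ell^2/\lambda_0^2)/\kappa\). For \(\lambda\geq\lambda_0\), put
\[
L':=\frac{\ell-1}{\lambda},\quad L:=\frac{\ell}{\lambda},\quad w:=\frac{\ell+1}{\lambda},\quad
b_i:=-\frac{iL}{K}\ \ (0\leq i\leq K),\quad T:=\{b_0,\dots,b_K,L\}.
\]
Define
\[
N:=\{j\in[2p]:D_j<w\},\qquad V_N:=|N|\,\Bigl\|\sum_{j\in N}z_jz_j^\top\Bigr\|_2,
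\]
\[
f_j:=(e^{-2\lambda D_j}-e^{-2\lambda w})_+,\qquad
G_j(t):=\bigl(1-\lambda D_j(y+tz_j)/\eta\bigr)_+ .
\]
Thus \(N\) consists of the selected and nearly selected signed columns, and \(G_j(t)\) is a soft indicator that \(z_j\) is selected at the response \(y+tz_j\). The function \(G_j\) is nondecreasing and takes values in \([0,1]\). If \(j\notin N\), then \(f_j=0\). In that case \(G_j\) also vanishes on \([-L,L]\), because \(D_j(y+tz_j)\geq w-L\geq\eta/\lambda\) there.

\begin{definition}[Stein refinement]\label{def:stein}
Let \(\mathcal U\) consist of the maps
\[
\ures:=Pr,\qquad \uexp:=\sum_jf_jz_j,\qquad
u_b:=\sum_j\Bigl(\lambda\int_0^be^{-\lambda t}G_j(t)\,dt\Bigr)z_j\quad(b\in T\cup\{L'\}).
\]
Put \(V(\ures):=\|Pr\|_2^2+d\), and \(V(u):=e^{2\ell}V_N\) for the other members. Let \(\hat u\) be the first maximizer of \(S(u)^2/V(u)\) over \(\mathcal U\), and let \(\Gamma\) be the maximum. The Stein refinement \(\bS\) is any coefficient vector with
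\[
X\bS=\hat\mu+\frac{S(\hat u)}{V(\hat u)}\,\hat u .
\]
\end{definition}

Every direction lies in \(\col(X)\). The coefficients of \(\uexp\) and \(u_b\) are supported on \(N\) and bounded by \(e^\ell\), so \(\|u\|_2^2\leq V(u)\) for all \(u\in\mathcal U\). The direction \(\ures\) gives a compromise between the Lasso and least squares in the manner of \citet{james1961}. The other directions change only the variables represented in \(N\).

\begin{proposition}[Explicit scores]\label{prop:scores}
Put \(H(t):=e^{-\lambda t}\sum_jG_j(t)\) and \(J(t):=e^{-\lambda t}\sum_jD_jG_j(t)\geq0\), where \(D_j\) is evaluated at \(y\). Almost everywhere,
\begin{align}
S(\ures)&=\|Pr\|_2^2-d+d_E,\label{eq:Sres}\\
S(\uexp)&=\sum_{j\in N}\bigl\{(\lambda-D_j)f_j-2\lambda e^{-2\lambda D_j}(1-q_j)\bigr\},\label{eq:Sexp}\\
S(u_b)/\lambda&=H(0)-H(b)-\int_0^bJ(t)\,dt.\label{eq:Sb}
\end{align}
\end{proposition}

\begin{proof}
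Proposition~\ref{prop:geometry} gives \eqref{eq:Sres}. For \(u=\sum_jv_jz_j\), we have \(S(u)=\sum_j\{(\lambda-D_j)v_j-\partial_jv_j\}\). The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so \eqref{eq:Sexp} follows from \eqref{eq:slope}. For the coefficients of \(u_b\), integration by parts gives
\(\partial_jv_j=\lambda\{e^{-\lambda b}G_j(b)-G_j(0)\}+\lambda v_j\). This proves \eqref{eq:Sb}.
\end{proof}

\section{Main Results}

\subsection{Eventwise lower bound and high probability consequences}

The design enters through the event
\[
\mathcal E_M:=\{\overline M(4M|E|)\leq M\}.
\]
It always holds if \(\|\Sigma_n\|_2\leq M\). If only \(\overline M(k)\leq M\) is known, it holds whenever \(|E|\leq k/(4M)\).

\begin{theorem}[Eventwise lower bound without a noise level condition]\label{thm:main}
For every \(X\), \(\beta_0\) and deterministic \(\lambda\geq\lambda_0\), there is a random variable \(W\geq1\) with
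\begin{equation}\label{eq:Wtail}
\mathbb P(W>x)\leq C\log(3p)\,e^{-x},\qquad x\geq1,
\end{equation}
such that, almost surely,
\begin{equation}\label{eq:main}
\Delta(\bL,\bS)\geq c\,\Psi\,\mathbf 1_{\mathcal E_M}-C\lL^2W^2,
\end{equation}
where
\[
\Psi:=|E|\,(\lL-\bar Z_{|E|})_+^2+\frac{\sigma^2|E|}{n\lambda^2}+\frac{\RL^2}{\RL+R_0}.
\]
\end{theorem}

\begin{proof}
Write \(k:=|E|\) and \(\varrho:=\|\hat\mu-\mu\|_2^2\).

\emph{Step 1: reduction to the largest score.}
We use two results from Appendix~\ref{app}. Lemma~\ref{lem:extrap} provides deterministic weights with
\begin{equation}\label{eq:gamma}
\sum_{i=0}^K|\gamma_i|\leq3^K,\qquad \sum_{i=0}^K\gamma_i\geq1-\frac{\kappa}{\lambda^2},
\end{equation}
and a map \(u^\sharp\) such that \(H(L)\geq\sum_i\gamma_iH(b_i)-\xi(u^\sharp)\). Lemma~\ref{lem:errors} controls the Stein errors. Its part (a) applies to \(u^\sharp\) with \(B=C\). It also applies to \(\uexp\) and \(u_b\) with \(B=C\lambda\), since their coefficients have Lipschitz constants at most \(2\lambda\) and \(e^\ell\lambda/\eta\). Part (b) applies to \(\ures\) and \(\hat\mu-\mu\).

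Let \(W\) be the least \(x\geq1\) for which none of these errors exceeds its threshold in Lemma~\ref{lem:errors}. There are at most \(C\) maps, so \eqref{eq:Wtail} holds. Almost surely,
\begin{gather}
|\xi(u)|\leq C\lambda W\sqrt{V(u)}\quad(u\in\mathcal U),\qquad
|\xi(\hat\mu-\mu)|\leq5W\sqrt{\varrho+d},\label{eq:errors}\\
H(L)\geq\sum_{i=0}^K\gamma_iH(b_i)-\zeta',\qquad \zeta':=CW\sqrt{V_N}.\label{eq:extrap}
\end{gather}
Write \(S,V,\xi\) for the values at \(\hat u\). By \eqref{eq:score} and \(\|\hat u\|_2^2\leq V\),
\[
n\Delta(\bL,\bS)=\frac{2S(S-\xi)}{V}-\frac{S^2\|\hat u\|_2^2}{V^2}
\geq\frac{S^2-2S\xi}{V}\geq\frac{S^2}{2V}-\frac{2\xi^2}{V}.
\]
With \(\Gamma':=\Gamma+\lambda^2W^2\), this gives \(n\Delta\geq\Gamma'/2-C\lambda^2W^2\). It therefore suffices to prove that, on \(\mathcal E_M\),
\begin{equation}\label{eq:goal}
k(\lambda-\sqrt n\bar Z_k)_+^2\leq C\Gamma',\qquad
\frac{k}{\lambda^2}\leq C\Gamma',\qquad
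\frac{\varrho^2}{\varrho+d}\leq C\Gamma'.
\end{equation}
We work on \(\mathcal E_M\) from now on. The first two inequalities are trivial if \(k=0\), so assume \(k\geq1\) in Steps 2--4.

\emph{Step 2: the nearly selected columns.}
Put \(Y:=\sum_{j\in N}e^{-2\lambda D_j}\), so that \(k\leq|N|\leq e^{2(\ell+1)}Y\). Split \(N\) into at most \(2|N|/k\) blocks of size at most \(k\). A block contains each column at most twice, so its sum of \(z_jz_j^\top\) has norm at most \(2M\). Hence
\begin{equation}\label{eq:VN}
V_N\leq4M|N|^2/k\leq CY^2/k .
\end{equation}
Fewer than \(4Mk\) columns satisfy \(\|P_EX_j\|_2^2/n>1/4\). Otherwise a set \(A\) of exactly \(4Mk\) such columns would give
\[
Mk<\tr(P_EX_AX_A^\top/n)\leq\overline M(4Mk)\,d_E\leq Mk .
\]
Thus \(q_j>1/4\) for at most \(8Mk\) signed columns. Since \(2q_j-1\leq-\frac12+\frac32\mathbf 1\{q_j>1/4\}\), formula \eqref{eq:Sexp} gives
\[
S(\uexp)\leq\lambda\sum_{j\in N}e^{-2\lambda D_j}(2q_j-1)\leq\lambda(12Mk-Y/2).
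\]
If \(Y\geq48Mk\), then \(S(\uexp)\leq-\lambda Y/4\), and \eqref{eq:VN} yields \(\Gamma\geq c\lambda^2k\). As \(\lambda\geq\lambda_0\), this implies the first two inequalities of \eqref{eq:goal}. In Steps 3 and 4 we may therefore assume \(Y<48Mk\). Then
\begin{equation}\label{eq:few}
V_N\leq Ck,\qquad \#\{j:D_j\leq1/\lambda\}\leq e^2Y\leq360Mk\leq e^{\ell-1}k/4 .
\end{equation}

\emph{Step 3: the scores of the maps \(u_b\) cannot all be small.}
Put
\[
m:=H(0)\geq k,\qquad \theta:=\frac{\kappa m}{\lambda^2}\leq\frac m{50},\qquad
\zeta:=\max_{b\in T\cup\{L'\}}\frac{|S(u_b)|}{\lambda}.
\]
We claim that
\begin{equation}\label{eq:claim}
\max(3^K\zeta,\zeta')>\theta .
\end{equation}
Suppose not. For \(t\leq0\) we have \(G_j(t)\leq G_j(0)\), and \(G_j(0)>0\) implies \(D_j<\eta/\lambda\). Therefore \(J(t)\leq e^{-\lambda t}\eta m/\lambda\) for \(t\leq0\), and
\[
\int_{-L}^0J(t)\,dt\leq\frac{\eta e^\ell m}{\lambda^2}=3^{-K}\theta .
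\]
By \eqref{eq:Sb}, \(|H(b_i)-m|\leq2\cdot3^{-K}\theta\) for every \(i\). Now \eqref{eq:gamma} and \eqref{eq:extrap} give
\[
H(L)\geq(m-\theta)-2\theta-\theta=m-4\theta .
\]
Applying \eqref{eq:Sb} at \(L\) and then at \(L'\), and using \(J\geq0\), we obtain
\begin{equation}\label{eq:Jupper}
\int_0^LJ(t)\,dt\leq5\theta\leq\frac{m}{10\lambda^2},\qquad H(L')\geq m-6\theta\geq\frac m2 .
\end{equation}
For \(t\in[L',L]\), monotonicity gives \(\sum_jG_j(t)\geq e^{\ell-1}H(L')\geq e^{\ell-1}m/2\). By \eqref{eq:few}, the indices with \(D_j\leq1/\lambda\) contribute at most \(e^{\ell-1}m/4\) to this sum. Consequently,
\[
\int_{L'}^LJ(t)\,dt\geq\frac{e^{\ell-1}m}{4\lambda}\int_{L'}^Le^{-\lambda t}\,dt
=\frac{(1-e^{-1})m}{4\lambda^2}>\frac{m}{10\lambda^2}.
\]
This contradicts \eqref{eq:Jupper} and proves \eqref{eq:claim}.

Since \(V_N\leq Ck\), we have \(\zeta\leq C\sqrt{k\Gamma}/\lambda\) and \(\zeta'\leq CW\sqrt k\). Thus \eqref{eq:claim} implies \(\kappa k/\lambda^2\leq C\sqrt{k\Gamma'}/\lambda\), which is the second inequality of \eqref{eq:goal}.

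\emph{Step 4: penalties above the noise level.}
The largest weight \(f_j\) equals \(1-e^{-2(\ell+1)}\geq1/2\), and \(k\) indices attain it. Hence \(F:=\sum_jf_j\geq k/2\) and \(f_j/F\leq1/k\). An average with weights at most \(1/k\) cannot exceed the average of the \(k\) largest values, so \(\sum_jf_je_j\leq F\sqrt n\bar Z_k\). It follows that
\[
\langle\mu-\hat\mu,\uexp\rangle=\sum_jf_j(\lambda-D_j-e_j)\geq F(\lambda-w-\sqrt n\bar Z_k).
\]
By \eqref{eq:score}, \eqref{eq:errors} and \eqref{eq:few}, the left side is at most \(C\sqrt{k\Gamma'}\). Therefore \(k(\lambda-w-\sqrt n\bar Z_k)_+^2\leq C\Gamma'\). Step 3 gives \(kw^2\leq C\Gamma'\), and the first inequality of \eqref{eq:goal} follows.

\emph{Step 5: comparison with the Lasso loss.}
We now allow all values of \(k\) and \(Y\). By \eqref{eq:Sres},
\(V(\ures)\leq\sqrt{\Gamma V(\ures)}+2d\), so \(V(\ures)\leq\Gamma+4d\). Also,
\begin{equation}\label{eq:size}
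\lambda^2k=\|X_E^\top Pr\|_2^2/n\leq M\|Pr\|_2^2 .
\end{equation}
Multiplying this by \(k/\lambda^2\leq C\Gamma'\) gives \(k^2\leq C\Gamma'(\Gamma'+d)\). Next,
\[
\langle\mu-\hat\mu,\ures\rangle=\varrho-\langle\varepsilon,\hat\mu-\mu\rangle=\varrho-d_E-\xi(\hat\mu-\mu).
\]
Using \eqref{eq:score}, \eqref{eq:errors}, \(d_E\leq k\) and \(W^2\leq C\Gamma'\), we find
\[
\varrho=d_E+S(\ures)-\xi(\ures)+\xi(\hat\mu-\mu)\leq C\sqrt{\Gamma'(\Gamma'+d)}+5W\sqrt\varrho .
\]
Since \(5W\sqrt\varrho\leq\varrho/2+13W^2\), this yields \(\varrho^2\leq C\Gamma'(\Gamma'+d)\). If \(\Gamma'\leq\varrho\), the third inequality of \eqref{eq:goal} follows. If \(\Gamma'>\varrho\), it is immediate.
\end{proof}

The tail of \(W\) is exponential and does not depend on the tuning level. Many penalties can therefore be treated at once.

\begin{corollary}[High probability lower bound under data driven tuning]\label{cor:hp}
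Let \(\Lambda\) be a finite deterministic set of penalties \(\lL\geq\lambda_0\sigma/\sqrt n\). For \(\alpha\in(0,1]\), put \(x_\alpha:=1+\log\{|\Lambda|\log(3p)/\alpha\}\). With probability at least \(1-\alpha\), simultaneously for all \(\lL\in\Lambda\),
\[
\Delta(\bL,\bS)\geq c\,\Psi\,\mathbf 1_{\mathcal E_M}-C\lL^2x_\alpha^2 .
\]
On the same event, \(\Delta(\bL,\bS)\geq c\Psi/2>0\) at each penalty for which \(\mathcal E_M\) holds and \(|E|\geq(2C/c)\lambda^4x_\alpha^2\).
\end{corollary}

\begin{proof}
By \eqref{eq:Wtail} and a union bound, all the variables \(W\) are at most \(Cx_\alpha\) with the stated probability. The condition on \(|E|\) lets half of the second term of \(c\Psi\) absorb the remainder.
\end{proof}

\begin{remark}[Scope of the bound]
The penalty may be selected from \(\Lambda\) by cross validation, or by an oracle that knows \(\beta_0\). Suppose that \(\lambda\) is at most of the universal order \(\sqrt{\log p}\), and that \(|\Lambda|\) and \(1/\alpha\) are polynomial in \(p\). Then the required model size is polylogarithmic in \(p\), whatever the noise correlations are.
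\end{remark}

\subsection{Expectation lower bounds}

Inequality \eqref{eq:main} holds outside \(\mathcal E_M\) as well. It can therefore be integrated without a containment remainder.

\begin{corollary}[Expectation lower bound]\label{cor:mean}
In the setting of Corollary~\ref{cor:hp}, let the penalty be any measurable random element of \(\Lambda\). Then the Stein refinement satisfies
\[
\mathrm{DMSE}\geq c\,\mathbb E[\Psi\mathbf 1_{\mathcal E_M}]-C(\max\Lambda)^2\bigl\{1+\log(|\Lambda|\log(3p))\bigr\}^2 .
\]
\end{corollary}

\begin{proof}
Integrating the union bound for \eqref{eq:Wtail} gives \(\mathbb E\max_\Lambda W^2\leq Cx_1^2\). Take expectations in \eqref{eq:main} at the chosen penalty.
\end{proof}

\begin{remark}[Expected gain at the sparse rate]
Fix \(\lL\), and suppose that \(\mathcal E_M\cap\{\|X^\top\varepsilon/n\|_\infty\leq\lL/2,\ |E|\geq k\}\) has probability at least \(1/2\). Then
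\[
\mathrm{DMSE}\geq\lL^2\bigl\{ck-C(1+\log\log(3p))^2\bigr\}.
\]
For universal tuning and \(k\) of the order of the sparsity \(s^\ast\gg(\log\log p)^2\), the unconditional expected gain is at least of order \(\sigma^2s^\ast\log p/n\). \citet[Corollary~4 and Remark~4]{liu2026b} obtains this order for centered ridge on an event only.
\end{remark}

\subsection{Comparison with the best tuned Lasso}

The third term of \(\Psi\) does not involve the selected model. It allows a comparison with the Lasso whose penalty is chosen after seeing both \(\beta_0\) and the noise.

\begin{theorem}[Improvement over oracle tuning]\label{thm:oracle}
Suppose that \(\|\Sigma_n\|_2\leq M\), and let \(R_\ast\) be the infimum of the realized Lasso loss over all \(\lambda\geq\lambda_0\). There is an estimator \(\tilde\beta\), depending only on \((X,y,\sigma,M,\lambda_0)\), such that for every \(\beta_0\), with probability at least \(1-1/d\),
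\[
R(\tilde\beta)\leq R_\ast-c\,\frac{R_\ast^2}{R_\ast+R_0}+C(R_\ast+R_0)\frac{\log^2(3d)}{d^{1/4}} .
\]
In particular, fix \(a>0\) and let \(d\) exceed a constant depending on \((M,\lambda_0,a)\). On the same event,
\[
R_\ast\geq aR_0\quad\Longrightarrow\quad R(\tilde\beta)\leq\Bigl(1-\frac{ca}{2(1+a)}\Bigr)R_\ast .
\]
\end{theorem}

The estimator tunes the Lasso by Stein's unbiased risk estimate and then applies Definition~\ref{def:stein}. The proof is in Appendix~\ref{app}. The design may have more columns than rows, and its nonzero singular values may be arbitrarily small.

\subsection{Complementary results}

\subsubsection{A sharp bound for centered ridge}

Theorem~\ref{thm:main} uses a new comparator and Gaussian noise. Inequality \eqref{eq:liu} can also be strengthened in its own setting. For \(E\neq\emptyset\), put \(\Zr:=\|X_E^\top\varepsilon/n\|_2/\sqrt{|E|}\), which is at most \(Z(E)\).

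\begin{theorem}[Sharp eventwise bound]\label{thm:ridge}
Let the noise be arbitrary, \(E\neq\emptyset\) and \(\lR>0\). If \(\Zr\leq\lL\lR/(M_E+\lR)\), then
\[
\Delta(\bL,\bR)\geq\lL^2|E|\frac{M_E+2\lR}{(M_E+\lR)^2}-\frac{2\lL|E|}{M_E+\lR}\Zr .
\]
The hypothesis holds whenever the right side of \eqref{eq:liu} is nonnegative. Equality holds if \(\Sigma_{n,E}=I\) and \(X_E^\top\varepsilon/n=\Zr s\).
\end{theorem}

\begin{proof}
Put \(g:=X_E^\top\varepsilon/n\). Since \(X_E^\top(\mu-\hat\mu)/n=\lL s-g\), expansion of the square gives the decomposition of \citet{liu2026b},
\[
\Delta(\bL,\bR)=\hat\delta_E^\top(\Sigma_{n,E}+2\lR I)\hat\delta_E-2\hat\delta_E^\top g .
\]
Let \(t:=\Zr(M_E+\lR)/\lL\in[0,\lR]\). Young's inequality gives
\[
2\hat\delta_E^\top g\leq t\|\hat\delta_E\|_2^2+\frac{\lL|E|\Zr}{M_E+\lR},
\]
also when \(g=0\). Because \(t\leq\lR\), the function \(x\mapsto(x+2\lR-t)/(x+\lR)^2\) decreases on \([0,\infty)\). Hence
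\[
\hat\delta_E^\top\{\Sigma_{n,E}+(2\lR-t)I\}\hat\delta_E\geq\lL^2|E|\frac{M_E+2\lR-t}{(M_E+\lR)^2}.
\]
Substituting \(t\) proves the bound. If the right side of \eqref{eq:liu} is nonnegative, then
\[
\Zr\leq Z(E)\leq\frac{\lL\lR(M_E+2\lR)}{2(M_E+\lR)^2}\leq\frac{\lL\lR}{M_E+\lR}.
\]
The equality case follows from the first display with \(\hat\delta_E=\lL s/(1+\lR)\).
\end{proof}

\begin{remark}[Choice of the ridge penalty]
If \(\Zr\leq\tau\lL\) with \(0<\tau<1\), the choice \(\lR=\tau M_E/(1-\tau)\) gives \(\Delta\geq(1-\tau)^2\lL^2|E|/M_E\). At \(\tau=1/2\), the coefficient is \(1/4\), compared with \(11/100\) in \citet[Corollary~4]{liu2026b}.
\end{remark}

\subsubsection{Limits to improvement}

\begin{proposition}[Orthogonal designs]\label{prop:orth}
Suppose that \(\Sigma_n=I_p\).
\begin{enumerate}[label=(\alph*)]
\item If \(\lL>0\) is a local minimizer of the realized Lasso loss and \(E\neq\emptyset\), then \(\Delta(\bL,\bR)<0\) for every \(\lR>0\).
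\item If \(\beta_0=0\) and \(\lambda\) is fixed, every estimator satisfies \(\mathrm{DMSE}\leq2\sigma^2\,\mathbb E|E|/(n\lambda^2)\).
\item If \(\lambda\) is fixed, every estimator satisfies \(\inf_{\beta_0}\mathrm{DMSE}\leq\sigma^2\lambda^2p/n\). Moreover, \(\mathbb E|E|\geq2p\Phi(-\lambda)\) for all \(\beta_0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Here the Lasso is soft thresholding. For (a), extend \(s\) by zero. For small \(t>0\), the vector \(\bL+ts\) is the Lasso at penalty \(\lL-t\). The strictly convex quadratic \(t\mapsto R(\bL+ts)\) thus has a nonnegative derivative at zero, and is strictly increasing for \(t>0\). Centered ridge corresponds to \(t=\lL/(1+\lR)\).

For (b), we have \(\Delta\leq\RL\) and \(\mathbb E|E|=2p\Phi(-\lambda)\). The inequality \(\Phi(-\lambda-t)\leq e^{-\lambda t}\Phi(-\lambda)\) gives
\[
n\,\mathbb E\RL=2p\int_0^\infty2t\,\Phi(-\lambda-t)\,dt\leq\frac{4p\Phi(-\lambda)}{\lambda^2}.
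\]

For (c), Stein's identity gives \(n\mathbb E\RL=\mathbb E\{\|Pr\|_2^2+2|E|\}-p\leq p(1+\lambda^2)\), whereas the minimax risk for a Gaussian mean in \(\mathbb R^p\) is \(p\). The selection probability of each coordinate is smallest when its coefficient is zero.
\end{proof}

Part (a) explains why a different comparator is needed. Letting \(p\to\infty\) in Corollary~\ref{cor:mean}, part (b) shows that \(\lambda^{-2}\) cannot be replaced by a function of larger order as \(\lambda\to\infty\). In the same way, part (c) shows that the constant \(c\) must tend to zero with \(\lambda_0\). Both conclusions apply to every comparator.

\section{Discussion}

Under an upper spectral bound, the prediction suboptimality of the Lasso is not caused only by conservative tuning. Well above the noise level, each selected variable accounts for removable error of order \(\lL^2\). Below that level, a sufficiently large selected model still yields a gain of order \(\sigma^2/(n\lambda^2)\) per variable. The source of this second gain is the abrupt change in shrinkage at the selection boundary, which no choice of penalty removes.

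The results have limitations. The constants obtained from the proof are very poor, since they involve \(3^K\). The Stein refinement is therefore a theoretical comparator, and we make no claim about its performance at practical sample sizes. Theorems~\ref{thm:main} and~\ref{thm:oracle} require Gaussian noise with known variance, while \eqref{eq:liu} and Theorem~\ref{thm:ridge} allow arbitrary noise. The event \(\mathcal E_M\) is also stronger than a bound on \(M_E\) alone. We do not know the correct dependence on \(M\) and \(\lambda_0\), or whether a bound on \(M_E\) suffices.

\appendix

\section{Technical Lemmas and Proofs}\label{app}

We prove the bounds on Stein errors, then the extrapolation inequality, and finally Theorem~\ref{thm:oracle}. The variance of \(\xi(u)\) is given by the second order Stein formula of \citet{bellec2021}. We need an exponential bound that holds on a given event. It follows from the Gaussian change of variables formula, in the form associated with \citet{ramer1974}.

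\begin{lemma}[Local deviation bound]\label{lem:local}
Let \(u:\mathbb R^n\to\mathbb R^n\) be Lipschitz, let \(A\) be a Borel set, and let \(B_0>0\). Suppose that the restriction of \(u\) to \(A\) is \(2B_0\)-Lipschitz, and that \(\|u\|_2\leq B_0\) and \(\|\nabla u\|_F\leq B_0\) almost everywhere on \(A\). Then, for \(x>0\),
\[
\mathbb P\bigl(y\in A,\ |\xi(u)|>4B_0x\bigr)\leq4e^{-x}.
\]
\end{lemma}

\begin{proof}
Let \(t=\pm1/(4B_0)\). The Lipschitz map \(y\mapsto y-tu(y)\) is injective on \(A\). Its image of \(A\) has \(N(\mu,I_n)\) measure at most one. The area formula \citep[Section~3.3]{evans2015} therefore gives
\[
\mathbb E\Bigl[\mathbf 1_A(y)\,|\det(I-t\nabla u)|\exp\bigl(t\langle\varepsilon,u\rangle-t^2\|u\|_2^2/2\bigr)\Bigr]\leq1 .
\]
For a matrix \(Q\) with \(\|Q\|_F\leq1/4\), we have \(|\tr Q^i|\leq\|Q\|_F^i\) for \(i\geq2\). Hence
\[
\log\det(I-Q)=-\sum_{i\geq1}\frac{\tr Q^i}{i}\geq-\tr Q-\frac1{16}.
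\]
It follows that \(\mathbb E[\mathbf 1_A(y)e^{t\xi(u)}]\leq e^{3/32}\leq2\). Apply Markov's inequality for both signs of \(t\).
\end{proof}

\begin{lemma}[Stein errors]\label{lem:errors}
Let \(x\geq1\).
\begin{enumerate}[label=(\alph*)]
\item Let \(u=\sum_jv_jz_j\), where each \(v_j\) is \(B\)-Lipschitz, satisfies \(|v_j|\leq B\), and vanishes at every \(y\) with \(j\notin N(y)\). Then
\[
\mathbb P\bigl(|\xi(u)|>8Bx\sqrt{V_N}\bigr)\leq4\log_2(8p)\,e^{-x}.
\]
\item If \(u\) is \(1\)-Lipschitz with values in \(\col(X)\), then
\[
\mathbb P\Bigl(|\xi(u)|>5x\sqrt{\|u\|_2^2+d}\Bigr)\leq4e^{-x}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Almost everywhere, \(\nabla v_j=0\) on \(\{v_j=0\}\), so \(\nabla u=\sum_{j\in N}z_j\nabla v_j^\top\). Thus \(\|u\|_2\) and \(\|\nabla u\|_F\) are at most \(B\sqrt{V_N}\). In particular, \(\xi(u)=0\) almost surely on \(\{V_N=0\}\).

Let \(A_i:=\{V_N\leq4^i\}\) for \(i\geq0\). For \(y,y'\in A_i\), split the sum defining \(u(y)-u(y')\) into its parts over \(N(y)\) and \(N(y')\setminus N(y)\). Each part has norm at most \(2^iB\|y-y'\|_2\). Hence Lemma~\ref{lem:local} applies on \(A_i\) with \(B_0=2^iB\). If \(V_N\neq0\), then \(1\leq V_N\leq4p^2\), and the least \(i\) with \(y\in A_i\) satisfies \(2^i\leq2\sqrt{V_N}\). This index takes at most \(\log_2(8p)\) values, and a union bound proves the claim.

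(b) Put \(\rho:=(\|u\|_2^2+d)^{1/2}\) and \(\tilde u:=u/\rho\). Then \(\|\tilde u\|_2\leq1\), and
\[
\nabla\tilde u=\rho^{-1}(I-uu^\top/\rho^2)\nabla u
\]
has rank at most \(d\) and spectral norm at most \(d^{-1/2}\). Lemma~\ref{lem:local} applies to \(\tilde u\) on \(\mathbb R^n\) with \(B_0=1\). Finally, \(\xi(\tilde u)=\xi(u)/\rho+u^\top(\nabla u)u/\rho^3\), and the last term has absolute value at most one.
\end{proof}

\begin{lemma}[Extrapolation across the selection boundary]\label{lem:extrap}
The weights
\[
\gamma_i:=(-1)^i\binom Ki2^{K-i}e^{(b_i^2-L^2)/2},\qquad0\leq i\leq K,
\]
satisfy \eqref{eq:gamma}. Moreover, there is a map \(u^\sharp\), depending on \(\mu\), that satisfies the conditions of Lemma~\ref{lem:errors}(a) with \(B=C\) and for which, almost everywhere,
\[
H(L)-\sum_{i=0}^K\gamma_iH(b_i)\geq-\xi(u^\sharp).
\]
\end{lemma}

\begin{proof}
\emph{The weights.} Since \(|b_i|\leq L\), we have \(\sum_i|\gamma_i|\leq3^K\). For \(g\in\mathbb R\), write \(q=q(g):=e^{-gL/K}\). We have \(\int q^i\varphi(g)\,dg=e^{b_i^2/2}\) and \(e^{-L^2/2}\varphi(g)=q^K\varphi(g-L)\). The binomial theorem then gives
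\[
\sum_i\gamma_i=\int\{q(2-q)\}^K\varphi(g-L)\,dg .
\]
For \(q>0\),
\[
1-q(2-q)=(1-q)^2,\qquad|q(2-q)|\leq\max(1,q)^2,\qquad|1-q|\leq|\log q|\max(1,q).
\]
Summing a geometric series, we obtain
\[
1-\{q(2-q)\}^K\leq K(1-q)^2\max(1,q)^{2K-2}\leq\frac{g^2L^2}{K}(1+e^{-2gL}).
\]
Since \(e^{-2gL}\varphi(g-L)=\varphi(g+L)\), integration and the choice of \(K\) yield
\[
1-\sum_i\gamma_i\leq\frac{2L^2(1+L^2)}{K}\leq\frac{\kappa}{\lambda^2}.
\]

\emph{An inequality for Gaussian densities.} Put \(\nu_L:=e^{-\lambda L}\) and \(\nu_{b_i}:=-\gamma_ie^{-\lambda b_i}\), so that \(\sum_{b\in T}|\nu_b|\leq C\). For every \(a\in\mathbb R\), with \(q=q(a-\lambda)\),
\begin{equation}\label{eq:positive}
\sum_{b\in T}\nu_b\varphi(a-b)=\varphi(a)e^{-L^2/2}\{q^{-K}-(2-q)^K\}\geq0,
\end{equation}
because \(1/q\geq2-q\) and \(K\) is odd.

\emph{Construction of the map.} For \(b,b'\in T\), define
\[
\pi_b(a):=\frac{\varphi(a-b)}{\sum_{b''\in T}\varphi(a-b'')},\qquad
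\omega_{bb'}(a):=\varphi(a-b)\pi_{b'}(a)=\varphi(a-b')\pi_b(a).
\]
Regard \(e_j=z_j^\top(y-\mu)\) as a function of \(y\), and set
\[
I_j^{bb'}:=\int_{b'}^bG_j(t)\,\frac{\omega_{bb'}(e_j+t)}{\varphi(e_j)}\,dt,\qquad
v_j:=\sum_{b,b'\in T}\nu_bI_j^{bb'},\qquad u^\sharp:=\sum_jv_jz_j .
\]
Fix \(t\) between \(b\) and \(b'\), and let \(\psi(a):=\omega_{bb'}(a+t)/\varphi(a)\). The point \(a\) lies between \(a+t-b\) and \(a+t-b'\). Since \(\varphi\) is unimodal,
\[
\omega_{bb'}(a+t)\leq\min\{\varphi(a+t-b),\varphi(a+t-b')\}\leq\varphi(a).
\]
Thus \(0<\psi\leq1\). Moreover,
\[
(\log\psi)'(a)=b+b'-t-\sum_{b''\in T}b''\pi_{b''}(a+t)\in[-2L,2L],
\]
so \(\psi\) is \(2L\)-Lipschitz. As a function of \(y\), \(G_j(t)\) is \((\lambda/\eta)\)-Lipschitz. Hence \(|I_j^{bb'}|\leq2L\leq C\), and \(I_j^{bb'}\) has Lipschitz constant at most \(2L(\lambda/\eta+2L)\leq C\). It vanishes when \(j\notin N\). The conditions of Lemma~\ref{lem:errors}(a) therefore hold with \(B=C\).

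\emph{The Stein error of the map.} The product \(G_j(t)\omega_{bb'}(e_j+t)\) depends on \((y,t)\) only through \(y+tz_j\). Differentiating its integral along \(z_j\) thus leaves only the endpoint terms:
\[
(\partial_j-e_j)I_j^{bb'}=\frac{\partial_j\{\varphi(e_j)I_j^{bb'}\}}{\varphi(e_j)}
=G_j(b)\pi_{b'}(e_j+b)-G_j(b')\pi_b(e_j+b').
\]
Multiply by \(\nu_b\) and sum over \(b,b'\). By \(\sum_{b'}\pi_{b'}=1\) and \eqref{eq:positive},
\[
(\partial_j-e_j)v_j=\sum_b\nu_bG_j(b)-\sum_{b'}G_j(b')\sum_b\nu_b\pi_b(e_j+b')\leq\sum_b\nu_bG_j(b).
\]
After summation over \(j\), the left side is \(-\xi(u^\sharp)\) and the right side is \(H(L)-\sum_i\gamma_iH(b_i)\).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:oracle}}

\begin{proof}
We index the Lasso by \(\lambda\), and write \(\varrho_\lambda:=\|\hat\mu_\lambda-\mu\|_2^2\) and \(\varrho_\ast:=nR_\ast\). Put
\[
x:=\log(3d),\qquad\delta:=x^2d^{-1/4},\qquad\lambda_1:=d^{1/4}.
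\]
Let \(\Lambda_d\) consist of the numbers \(\lambda_0(1+1/d)^i\), \(i\geq0\), that do not exceed \(\lambda_1\). Then \(|\Lambda_d|\leq Cdx\). Let \(\hat\lambda\) minimize \(\|r_\lambda\|_2^2+2d_{E_\lambda}\) over \(\Lambda_d\), and let \(\tilde\beta\) be the Stein refinement at \(\hat\lambda\).

We have \(p=\tr\Sigma_n\leq Md\). With probability at least \(1-1/d\), the following statements hold together:
\begin{enumerate}[label=(\roman*)]
\item \(W\leq Cx\) at every \(\lambda\in\Lambda_d\);
\item \(\|P\varepsilon\|_2^2\leq Cd\);
\item for every \(A\subseteq[p]\), the projection of \(\varepsilon\) onto the span of \(\mu\) and \(\col(X_A)\) has squared norm at most \(C(|A|+1)x\).
\end{enumerate}
Statement (i) follows from \eqref{eq:Wtail}. The others follow from \(\mathbb P(\chi_k>\sqrt k+t)\leq e^{-t^2/2}\), with a union bound over the at most \(p^j\) sets of each size \(j\). We work on this event. Since \(Pr_\lambda=P\varepsilon-(\hat\mu_\lambda-\mu)\), statement (ii) gives
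\begin{equation}\label{eq:comparable}
c(\varrho_\lambda+d)\leq\|Pr_\lambda\|_2^2+d\leq C(\varrho_\lambda+d),\qquad\lambda>0 .
\end{equation}

\emph{Large penalties.} Let \(\lambda\geq\lambda_1\). By \eqref{eq:size} and \eqref{eq:comparable}, \(|E_\lambda|+1\leq C(\varrho_\lambda+d)/\sqrt d\). The fit lies in \(\col(X_{E_\lambda})\), so (iii) gives
\[
\bigl|\varrho_\lambda-\|Pr_\lambda\|_2^2+\|P\varepsilon\|_2^2\bigr|=2|\langle\varepsilon,\hat\mu_\lambda-\mu\rangle|\leq C\delta(\varrho_\lambda+d).
\]
The residual norm of a penalized least squares fit is nondecreasing in the penalty, and \((I-P)r_\lambda\) does not depend on \(\lambda\). Thus \(\|Pr_{\lambda_1}\|_2\leq\|Pr_\lambda\|_2\). Using \eqref{eq:comparable}, and then the last display at \(\lambda_1\) and \(\lambda\), we obtain
\[
\varrho_{\lambda_1}+d\leq C(\varrho_\lambda+d),\qquad\varrho_{\lambda_1}\leq\varrho_\lambda+C\delta(\varrho_\lambda+d).
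\]

\emph{Discretization.} For \(\lambda\in[\lambda_0,\lambda_1]\), choose \(\lambda'\in\Lambda_d\) with \(|\lambda'/\lambda-1|\leq1/d\). By the KKT conditions, the Lasso at level \(\lambda'\) has fit \(\hat\mu_\lambda\) at the response \(\hat\mu_\lambda+(\lambda'/\lambda)Pr_\lambda\). It has fit \(\hat\mu_{\lambda'}\) at the response \(Py=\hat\mu_\lambda+Pr_\lambda\). The fit is \(1\)-Lipschitz, so \(\|\hat\mu_{\lambda'}-\hat\mu_\lambda\|_2\leq\|Pr_\lambda\|_2/d\). Hence \(\varrho_{\lambda'}\leq\varrho_\lambda+C(\varrho_\lambda+d)/d\). Together with the preceding paragraph, this shows that \(\varrho_\circ:=\min_{\Lambda_d}\varrho_\lambda\) satisfies
\[
\varrho_\circ+d\leq C(\varrho_\ast+d),\qquad\varrho_\circ\leq\varrho_\ast+C\delta(\varrho_\ast+d).
\]

\emph{Tuning and refinement.} The selection criterion equals \(\|\varepsilon\|_2^2+\varrho_\lambda-2\xi(\hat\mu_\lambda-\mu)\). By \eqref{eq:errors} and (i),
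\[
\varrho_{\hat\lambda}-\varrho_\circ\leq Cx\Bigl(\sqrt{\varrho_{\hat\lambda}+d}+\sqrt{\varrho_\circ+d}\Bigr).
\]
Therefore \(\sqrt{\varrho_{\hat\lambda}+d}\leq\sqrt{\varrho_\circ+d}+Cx\), and
\[
\varrho_\ast\leq\varrho_{\hat\lambda}\leq\varrho_\ast+C\delta(\varrho_\ast+d).
\]
The event \(\mathcal E_M\) always holds, and \(\hat\lambda^2W^2\leq C\sqrt d\,x^2\leq C\delta d\). Since \(t\mapsto t^2/(t+d)\) is increasing, Theorem~\ref{thm:main} gives
\[
nR(\tilde\beta)\leq\varrho_\ast-c\,\frac{\varrho_\ast^2}{\varrho_\ast+d}+C\delta(\varrho_\ast+d).
\]
This is the first assertion. The second follows because \(R_\ast\geq aR_0\) implies \(R_\ast+R_0\leq(1+a)R_\ast/a\), and \(\delta\to0\) as \(d\to\infty\).
\end{proof}

\end{document}
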